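# Learning Linear Mixture Stochastic Shortest Path in Few Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear mixture stochastic shortest path (SSP) problem of Min et al. (2022) when the number of episodes $K$ is at most $d^2$, where $d$ is the feature dimension. In this range the known upper bounds are dominated by an additive $d^2$ term, and the known $\Omega(d\sqrt K)$ lower bound is available only when $K$ is of order $d^2$. Let $B$ bound the optimal cost-to-go and let $c_{\min}$ bound the costs from below. Treat both as constants, and suppose $h<B/c_{\min}<h+1$ for an integer $h\ge1$. We prove that the minimax regret of the first episode is
$$\tilde\Theta\big(d^{\,2-(2/3)^{h-1}}\big).$$
The exponent of the dimension therefore takes the values $1,\ 4/3,\ 14/9,\ 46/27,\dots$ as $B/c_{\min}$ crosses the integers. When the environment may choose the initial states, we also prove that the minimax regret is $\tilde\Theta\big(d^2(K/d^2)^{(2/3)^h}\big)$ for all $d\le K\le d^2$. The lower bounds use a chain of locks that discard parts of their keys as they are used. The upper bounds use a new potential for posterior sampling and the mean width of isotropic convex bodies.

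## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it arrives at a goal. An episode has no deadline, so an agent that does not know the dynamics may pay many times the optimal cost in a single episode. The regret of the first few episodes is thus a nontrivial quantity, whereas in finite-horizon problems it is capped by the horizon.

Min et al. (2022) introduced linear mixture SSPs, whose transition kernel is linear in an unknown vector of dimension $d$. Their algorithm LEVIS has regret $\tilde O(B^{1.5}d\sqrt{K/c_{\min}}+B^2d^2/c_{\min})$, which Di et al. (2023) improved to $\tilde O(dB\sqrt K+d^2B)$. Min et al. also proved a lower bound of order $dB\sqrt K$ for $K=\Omega(d^2)$.

These results settle the problem once $K$ reaches $d^2$, but leave a polynomial gap below that point. Consider unit costs and a goal that is fewer than three steps away, in expectation, from every state. The cost of reaching it once is only known to lie between $d$ and $d^2$.

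We show that the answer in this example is $d^{4/3}$. In general it depends on $h=\lfloor B/c_{\min}\rfloor$ through
$$\Phi_h(K):=d^2\,(K/d^2)^{(2/3)^h},$$
which is the $h$-fold iterate of $K\mapsto(dK)^{2/3}$. Roughly, passing one unknown transition $K$ times can take $(dK)^{2/3}$ attempts, and each attempt requires passing the preceding transition.

Our contributions are the following. The lower bounds assume that $B/c_{\min}$ is not an integer.

- We prove that the minimax regret of the first episode is $\tilde\Theta(\Phi_{h-1}(d))=\tilde\Theta(d^{2-(2/3)^{h-1}})$.
- For $d\le K\le d^2$, we prove an upper bound of $\tilde O(\Phi_h(K))$. It is tight when the environment chooses the initial states.
- For the same range and a fixed initial state, we prove a lower bound of $\Omega(d^2(K/d^2)^{(3/4)^h})$ using only $h+1$ states.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. The symbols $C$ and $\lesssim$ refer to absolute constants. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $B$ and $c_{\min}$, and $\tilde O(\cdot)$ also hides a factor $(\log d)^{O(h)}$. Throughout, $d$ is sufficiently large in terms of $B/c_{\min}$, $\xi$ is a standard Gaussian vector, and
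$$\iota=\log d,\qquad \epsilon=\iota^{-12}.$$

## 2 Related Work

**Online learning in SSP.** The leading term of the tabular regret was determined by Cohen et al. (2021) and Tarbouriech et al. (2021). Linear mixture SSPs were studied by Min et al. (2022), Chen et al. (2022) and Di et al. (2023), which are the works closest to ours. For $K\le d^2$, the upper bounds of Min et al. and Di et al. are $\tilde O(d^2)$. The best lower bound we know of in this range is $\Omega(d+K)$. It follows by hiding one good action among $d$, or by using the instance of Min et al. in dimension about $\sqrt K$. Initial costs that do not grow with the number of rounds have also been studied in ridge bandits (Rajaraman et al., 2024) and infinite-horizon tabular MDPs (Zamir et al., 2026).

**Posterior sampling.** Our algorithm is a variant of PSRL (Osband et al., 2013). Versions of PSRL have been analyzed for tabular SSP (Jafarnia-Jahromi et al., 2021; Xu et al., 2026) and finite-horizon linear mixture MDPs (Goo and Hong, 2026).

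Several ingredients of our analysis come from earlier work. Trading regret against information is due to Russo and Van Roy (2016), and removing the prior by minimax duality follows Bubeck et al. (2015). The log-determinant of the posterior covariance was used by Hamidi and Bayati (2021). General convex potentials, including barriers, appear in Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020). Information about a degraded copy of the parameter is used by Dong and Van Roy (2018). Our Gaussian degradation is the one underlying stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). What we add is a way to combine these potentials that exploits the nonnegativity of transition probabilities (Lemma 7.3).

## 3 Preliminaries

**Stochastic shortest path.** An instance has finite state and action sets $\mathcal S$ and $\mathcal A$, a known cost function $c$, an unknown kernel $P$, and a cost-free absorbing goal $g$. The optimal expected cost of reaching $g$ from $s$ is $V^\star(s)$, and $B_\star=\max_sV^\star(s)$.

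**Linear mixture SSP.** We use the model of Min et al. (2022) with positive costs.

**Assumption 3.1.** There are a known map $\phi$ into $\mathbb R^d$ and an unknown $\theta^*$ with $\|\theta^*\|\le\sqrt d$ such that $P=P_{\theta^*}$, where $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. For every $V:\mathcal S\to[0,B]$ and every $(s,a)$, we have $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le B\sqrt d$.

**Assumption 3.2.** Costs outside the goal lie in $[c_{\min},1]$ with $c_{\min}>0$, and $B_\star\le B$ for a known $B$.

Let $\Theta$ be the set of parameters that define instances satisfying both assumptions. For $\theta\in\Theta$, fix a deterministic stationary optimal policy $\pi_\theta$. Put
$$b=B/c_{\min}\ge1,\qquad h=\lfloor b\rfloor,\qquad p_0=(h+1-b)/h>0.$$
From any non-goal state, the hitting time $\tau$ of $\pi_\theta$ under $P_\theta$ satisfies $1+h\Pr(\tau>h)\le\mathbb E\tau\le b$. Hence
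$$\Pr(\tau\le h)\ge p_0.\tag{1}$$

**Learning objective.** If episode $k$ begins at $s_{k,1}$, the regret $R_K$ is the total cost of $K$ episodes minus $\sum_kV^\star(s_{k,1})$. With a *fixed start*, as in Min et al. (2022), all $s_{k,1}$ are equal. With a *free start*, the environment selects each $s_{k,1}\ne g$ by a rule that may depend on the past trajectory. The two protocols coincide for $K=1$.

## 4 An Algorithm with Posterior Sampling

Algorithm 1 works in rounds of at most $h$ steps. Its input is a finitely supported prior on environments, where an environment is a parameter in $\Theta$ together with a rule for the initial states.

> **Algorithm 1: PRESS (Posterior REsampling for SSP)**
>
> For rounds $t=1,2,\dots$, until $K$ episodes are complete:
> 1. Compute the posterior $\nu_t$ of $\theta^*$ given the history $\mathcal F_t$, which includes the current state.
> 2. Draw $\tilde\theta_t\sim\nu_t$.
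> 3. Follow $\pi_{\tilde\theta_t}$ for $h$ steps, ending the round early if the goal is reached.

By (1), the sampled model predicts that each round reaches the goal with probability at least $p_0$. We will show that whenever the actual probability is much smaller, the posterior moves substantially.

The minimax theorem turns a guarantee for every prior into one for a single randomized learner that needs no prior. This step is an existence argument, and we make no claim of computational efficiency.

## 5 Regret Upper Bound

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, for every $1\le K\le d^2$ there is a randomized learner such that, for every $\theta^*\in\Theta$ and in either protocol,
$$\mathbb E R_K=\tilde O\big(\Phi_{h-1}(d\sqrt K)\big).$$
If $K\ge d$, there is a learner with $\mathbb ER_K=\tilde O(\Phi_h(K))$. Both bounds also hold for the expected total number of steps.

**Remark 5.2.** For $K=1$ the bound is $\tilde O(d^{2-(2/3)^{h-1}})$. It improves polynomially on $\tilde O(d^2)$ whenever $K\le d^{2-\Omega(1)}$, and it does not depend on $|\mathcal S|$ or $|\mathcal A|$. For $b<2$ and $K\ge d$, it is $\tilde O((dK)^{2/3})$, which is below even $d\sqrt K$ when $K\le d^{2-\Omega(1)}$.

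## 6 Lower Bound

Our hard instances are chains of $h$ locks, where a failure at any lock returns the agent to the first one. A key has $n$ symbols from an alphabet of size $L$, and a lock opens with probability roughly $1/L$ plus the fraction of correct symbols. An agent could try to identify a few symbols and then reuse them. To prevent this, a symbol that is entered correctly is occasionally removed from the key. The state records the removals, so the kernel remains linear. Appendix B gives the details.

**Theorem 6.1.** Suppose $h<b<h+1$. In each case below there is a family of instances, with common features and satisfying Assumptions 3.1 and 3.2, such that every learner has the stated regret on some member.

1. With a fixed start and any $K\ge1$: $\ \mathbb ER_K=\Omega\big(d^{2-(2/3)^{h-1}}\big)$.
2. With a free start and $d\le K\le d^2$: $\ \mathbb ER_K=\Omega(\Phi_h(K))$.
3. With a fixed start, $|\mathcal S|=h+1$ and $d\le K\le d^2$: $\ \mathbb ER_K=\Omega\big(d^2(K/d^2)^{(3/4)^h}\big)$.

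**Remark 6.2.** Part 1 with $K=1$ and part 2 match Theorem 5.1 up to logarithmic factors. Letting $h$ grow in part 1 rules out every bound of the form $\mathrm{poly}(B,1/c_{\min},K)\,d^{2-\delta}$ with $\delta>0$.

**Remark 6.3.** The improvement in Theorem 5.1 cannot be expressed as a smaller additive term. Suppose $b>3$ and a bound $\tilde O(d\sqrt K)+A$ holds for all $K$ with a fixed start. Since $(3/4)^3<1/2$, part 3 with $K=d^2/\mathrm{polylog}(d)$ gives $A\ge d^2/\mathrm{polylog}(d)$. Four states suffice for this conclusion.

## 7 Overview of the Proof Technique

### 7.1 A Master Theorem

Call a pair $(L,G)$ *admissible* if one of the following holds:

- **(a)** $\iota\le L\le d$ and $G=\epsilon L/d$;
- **(b)** $L$ is a power of two, $\iota\le L\le d^{1/3}$ and $G=\epsilon L^2/d$.

Here $L$ is a threshold on a likelihood ratio, and $G$ is the progress we can guarantee from a transition that exceeds it.

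**Theorem 7.1.** Let $(L_j,G_j)$, $j\in[h]$, be admissible, and put $\Pi_j=L_1\cdots L_j$ and $\Pi_0=1$. If the environment is drawn from the prior, the number $N_K$ of rounds used by PRESS satisfies
$$\mathbb E\min\{N_K,d^3\}=O\Big(K\Pi_h+d\iota^2\sum_{j=1}^h\frac{\Pi_{j-1}}{G_j}\Big).$$

Balancing the terms gives Theorem 5.1. Pairs of type (a) alone would give $1/2$ in place of $2/3$ in $\Phi_h$. The extra factor $L$ in type (b) makes the bound tight.

### 7.2 Proof Sketch of Theorem 7.1

**Coordinates.** Let $\Theta_0$ be the finite set of parameters in the support of the prior. We work in its span, of dimension $d'\le d$, and use a basis from $\Theta_0$ with maximal absolute determinant. By Cramer's rule,
$$e_1,\dots,e_{d'}\in\Theta_0\subset[-1,1]^{d'}.$$
A *test* is a vector $x$ with $0\le\langle x,\theta\rangle\le1$ for all $\theta\in\Theta_0$. Thus tests lie in $[0,1]^{d'}$. For each $(s,a)$ and $E\subseteq\mathcal S$, the map $\theta\mapsto P_\theta(E|s,a)$ is a test.

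Let $\mathcal K$ be the convex cone generated by $\Theta_0$. It contains the nonnegative orthant, and it is pointed because $P_\theta(\mathcal S|s,a)=1$ on $\Theta_0$. Every test lies in its dual cone $\mathcal K^*$. On the interior of $\mathcal K$, define the barrier
$$F(v)=\log\int_{\mathcal K^*}e^{-\langle x,v\rangle}dx .$$
For a distribution $\mu$ on $\Theta_0$ with mean $\bar\mu$, put $\hat\mu=\bar\mu+d^{-2}\mathbf 1$ and $\Sigma_\mu=\mathrm{Cov}(\mu)+d^{-4}I$.

**Measuring progress.** We measure a change from $\nu$ to $\mu$ by $D=D_1+D_2+D_3$, where
$$\begin{aligned}
D_1(\mu\|\nu)&=\mathrm{tr}(\Sigma_\nu^{-1}\Sigma_\mu)-d'-\log\det(\Sigma_\nu^{-1}\Sigma_\mu)+\|\bar\mu-\bar\nu\|^2_{\Sigma_\nu^{-1}},\\
D_2(\mu\|\nu)&=F(\hat\mu)-F(\hat\nu)-\langle\nabla F(\hat\nu),\bar\mu-\bar\nu\rangle,\\
D_3(\mu\|\nu)&=\textstyle\sum_\gamma\gamma^{-1}\,\mathrm{KL}\big(\mu*N(0,\Sigma_\nu/\gamma)\,\big\|\,\nu*N(0,\Sigma_\nu/\gamma)\big).
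\end{aligned}$$
The last sum runs over the powers of two in $[1/d,1]$. Total progress is nearly linear in $d$.

**Lemma 7.2.** The map $\mu\mapsto D(\mu\|\nu)$ is nonnegative and convex. For every martingale $(\nu_t)$ of distributions on $\Theta_0$,
$$\mathbb E\sum_{t=1}^TD(\nu_{t+1}\|\nu_t)\lesssim d\iota\log(dT).$$

**Quiet tests.** Suppose the posterior has moved from $\nu$ to $\mu$ during a round, and the next transition performs a test $x$. The test succeeds with probability $\ell=\langle x,\bar\mu\rangle$. Conditioning on success gives $\mu^x(\theta)=\mu(\theta)\langle x,\theta\rangle/\ell$. We call $x$ *$(L,G)$-quiet for $\nu$* if some distribution $\mu$ on $\Theta_0$ satisfies
$$\ell\le1/L\qquad\text{and}\qquad D(\mu\|\nu)+\ell\,D(\mu^x\|\nu)\le G.\tag{2}$$
The second summand is taken to be zero if $\ell=0$. The central lemma says that, for a typical parameter, all quiet tests are unlikely to succeed.

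**Lemma 7.3.** Let $(L,G)$ be admissible, and let $\mathcal Q$ be the set of $(L,G)$-quiet tests for $\nu$. Then
$$\mathbb E_{\theta\sim\nu}\sup_{x\in\mathcal Q}\langle x,\theta\rangle\lesssim1/\iota.$$

**Combining the lemmas.** Follow a successful path of the sampled model. If the likelihood ratio at each step $j$ is at most $L_j$, the real agent follows that path with probability smaller by a factor of at most $\Pi_h$. Otherwise, the first step that exceeds its threshold typically involves a test that is not quiet. The agent reaches that test with probability smaller by a factor of at most $\Pi_{j-1}$, and then makes expected progress $G_j$.

## 8 Conclusions

For constant, non-integer $B/c_{\min}$, we determined the minimax regret of the first episode of a linear mixture SSP up to logarithmic factors. With a free start, we did the same for all $d\le K\le d^2$. Our bounds do not match for $1\ll K\ll d$, for a fixed start with $d\le K\ll d^2$, or at integer values of $B/c_{\min}$. It also remains open whether a computationally efficient learner can attain Theorem 5.1.

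## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bubeck, Dekel, Koren and Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck and Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*; arXiv:1412.1587.
- Bubeck and Sellke (2020). First-order Bayesian regret analysis of Thompson sampling. *ALT*.
- Chen, Jain and Luo (2022). Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*.
- Cohen, Efroni, Mansour and Rosenberg (2021). Minimax regret for stochastic shortest path. *NeurIPS*.
- Cohen, Hazan and Koren (2017). Tight bounds for bandit combinatorial optimization. *COLT*.
- Di, He, Zhou and Gu (2023). Nearly minimax optimal regret for learning linear mixture stochastic shortest path. *ICML*; arXiv:2402.08998.
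- Dong and Van Roy (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- El Alaoui and Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
- Goo and Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Hamidi and Bayati (2021). The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987.
- Jafarnia-Jahromi, Chen, Jain and Luo (2021). Online learning for stochastic shortest path model via posterior sampling. arXiv preprint.
- Lattimore and Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
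- E. Milman (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*; arXiv:1402.0209.
- Min, He, Wang and Gu (2022). Learning stochastic shortest path with linear function approximation. *ICML*; arXiv:2110.12727.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Osband, Russo and Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Rajaraman, Han, Jiao and Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Tarbouriech, Zhou, Du, Pirotta, Valko and Lazaric (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
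- Xu, Wei and Chen (2026). OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337.
- Zamir, Zurek and Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## Appendix A. Proof for Upper Bounds

### A.1 Proof of Theorem 7.1

Condition on $\mathcal F_t$, and put $\Gamma_t=\mathbb E[D(\nu_{t+1}\|\nu_t)\mid\mathcal F_t]$. Write the round as $(\tilde\theta,s_1,a_1,\dots,s_{h+1})$, padded with self-loops at $g$ if it ends early. Let $\mu_j$ be the posterior of $\theta^*$ given $\tilde\theta$ and the first $j-1$ transitions.

Under the actual law $\mathbf P$ of the round, linearity gives $s_{j+1}\sim P_{\bar\mu_j}(\cdot|s_j,a_j)$. Let $\mathbf Q$ be the law in which $s_{j+1}\sim P_{\tilde\theta}(\cdot|s_j,a_j)$ instead. We have $\mathbf Q\ll\mathbf P$ because $\nu_t(\tilde\theta)>0$. Define
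$$E_j=\{s':P_{\tilde\theta}(s'|s_j,a_j)>L_jP_{\bar\mu_j}(s'|s_j,a_j)\},$$
and let $x_j$ be the test $\theta\mapsto P_\theta(E_j|s_j,a_j)$. Then $\ell_j:=\langle x_j,\bar\mu_j\rangle\le1/L_j$.

Let $A_j$ be the event that $s_{i+1}\notin E_i$ for all $i<j$. On $A_j$, the likelihood ratio of $\mathbf Q$ to $\mathbf P$ for $\tilde\theta$ and the first $j-1$ transitions is at most $\Pi_{j-1}$. By (1),
$$p_0\le\mathbf Q(s_{h+1}=g)\le\Pi_h\mathbf P(s_{h+1}=g)+\sum_{j=1}^h\mathbb E_{\mathbf Q}\big[1_{A_j}\langle x_j,\tilde\theta\rangle\big].\tag{3}$$

The distribution $\mu_j$ is a conditional expectation of $\nu_{t+1}$. So is the posterior obtained by also revealing whether $s_{j+1}\in E_j$. That posterior equals $\mu_j^{x_j}$ with conditional probability $\ell_j$. Convexity and nonnegativity of $D$ give
$$\mathbb E_{\mathbf P}\big[D(\mu_j\|\nu_t)+\ell_jD(\mu_j^{x_j}\|\nu_t)\big]\le2\Gamma_t .$$
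By Markov's inequality, $x_j$ fails to be $(L_j,G_j)$-quiet with $\mathbf P$-probability at most $2\Gamma_t/G_j$.

Split the $j$-th summand of (3) according to whether $x_j$ is quiet. Since $\tilde\theta\sim\nu_t$ under $\mathbf Q$, Lemma 7.3 bounds the quiet part by $C/\iota$. The other part is at most $2\Pi_{j-1}\Gamma_t/G_j$. For large $d$ we have $hC/\iota\le p_0/2$, so
$$\frac{p_0}2\le\Pi_h\mathbf P(s_{h+1}=g)+2\Gamma_t\sum_{j=1}^h\frac{\Pi_{j-1}}{G_j}.$$

Multiply by $1\{t\le N_K\}$, which is $\mathcal F_t$-measurable, sum over $t\le d^3$, and take expectations. At most $K$ of these rounds reach the goal. Lemma 7.2, applied to the stopped posterior, bounds the expected sum of the $\Gamma_t$ by $Cd\iota^2$. ∎

### A.2 Proof of Theorem 5.1

**Choice of thresholds.** Suppose $d\le K\le d^2$, and put $y_j=(d^2/K)^{(2/3)^{h-j}}$ for $0\le j\le h$. Then $1\le y_j\le d$ and $y_{j-1}=y_j^{2/3}$. Use pairs of type (b), with $L_j$ the largest power of two not exceeding $\max\{y_j^{1/3},2\iota\}$. This gives
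$$L_j^2\ge y_{j-1}/4,\qquad \Pi_j\le(2\iota)^jy_j/y_0 .$$
Hence $K\Pi_h$ and every $d\,\Pi_{j-1}/G_j$ are $\tilde O(d^2/y_0)=\tilde O(\Phi_h(K))$.

For arbitrary $K\le d^2$, put $K'=d\sqrt K\in[d,d^2]$. Use type (a) at step $h$, with $L_h=\max\{d/\sqrt K,\iota\}$. Then $K\Pi_h$ and $d\,\Pi_{h-1}/G_h$ are both $\tilde O(K'\Pi_{h-1})$. Choose the other pairs as above, with $(h-1,K')$ in place of $(h,K)$. All terms are then $\tilde O(\Phi_{h-1}(K'))$.

Both bounds are $o(d^3)$. By Markov's inequality, there is a number $N$ of the claimed order such that, under every finitely supported prior, PRESS completes $K$ episodes within $N$ steps with probability at least $1/2$.

**Removing the prior.** Consider the $N$-step game whose payoff is the probability of completing $K$ episodes. Nature chooses $\theta^*\in\Theta$ and a deterministic rule for the initial states, including the first. The learner has finitely many deterministic strategies. Against each finitely supported mixture of nature's choices, one of them has payoff at least $1/2$. By the minimax theorem, some mixture of them has payoff at least $1/2$ against every choice of nature.

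Run this mixture for $N$ steps, and restart it from the current state with fresh randomness until all episodes are complete. Each run finishes the remaining episodes with conditional probability at least $1/2$. The expected number of steps is therefore at most $2N$. Costs are at most one, so $\mathbb ER_K\le2N$. ∎

## Appendix B. Lower Bound

### B.1 Proof of Theorem 6.1

Fix $\beta\in(0,1/8]$ with $h(1-3\beta)^{-h}\le b$, which is possible since $b>h$. Put $\alpha=\beta/(32h)$.

**A single lock.** A lock has parameters $n$, $L$ and $\eta\in[0,\beta]$, a uniformly random key $z\in[L]^n$, and an active set $I$ that initially equals $[n]$. A trial submits $a\in[L]^n$. Write $m=|I|^{-1}\sum_{i\in I}1\{a_i=z_i\}$. The outcome is

- *pass*, with probability $\beta/L+(1-3\beta)m$;
- *remove $i$*, with probability $\eta\,1\{a_i=z_i\}/|I|$ for each $i\in I$;
- *fail*, with the remaining probability, which is at least $\beta$.

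The outcome "remove $i$" deletes $i$ from $I$, unless this would make $|I|<n/2$. In that case $I$ is unchanged and we call the lock *exhausted*.

**Lemma B.1.** Consider any adaptive randomized strategy that observes the outcomes and is otherwise independent of $z$. Each statement below holds with probability at least $1-1/(2h)$.

1. If $\eta=8L/(\beta n)\le\beta$, the first $\lfloor\alpha^2n^2\rfloor$ trials produce fewer than $n^2/L$ passes.
2. If $\eta=0$, the first $\lfloor\alpha n^2/L\rfloor$ trials produce fewer than $n^2/L^2$ passes.

**The SSP.** Let $\bar d=\lfloor(d-1)/h\rfloor$. Take $h$ locks with independent keys and $n_jL_j\le\bar d$. A non-goal state is a tuple $(j,I_1,\dots,I_h)$, and the first episode starts at $j=1$ with full active sets. An action contains a guess for each key. It costs $c_{\min}$ and performs a trial at lock $j$. A pass leads to lock $j+1$, or to $g$ if $j=h$. Every other outcome leads to lock 1, with $I_j$ updated.

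Let $\theta^*$ consist of the constant 1 and the indicators $1\{z_{j,i}=v\}$, padded with zeros to length $d$. The kernel is linear in $\theta^*$, and $\|\theta^*\|\le\sqrt d$. For $V:\mathcal S\to[0,B]$, the expected next value is
$$\tfrac\beta LV_{\rm pass}+\big(1-\tfrac\beta L\big)V_{\rm fail}+\sum_{i\in I}\frac{\theta^*_{j,i,a_i}}{|I|}\Big[(1-3\beta)(V_{\rm pass}-V_{\rm fail})+\eta(V_{{\rm remove}\ i}-V_{\rm fail})\Big],$$
with the parameters of lock $j$. Each coefficient of $\theta^*$ has absolute value at most $B$, so Assumption 3.1 holds.

From every state, submitting the true keys reaches $g$ within $h$ steps with probability at least $(1-3\beta)^h$. Thus $B_\star\le c_{\min}h(1-3\beta)^{-h}\le B$.

**Chaining the locks.** We will choose numbers $M_1,\dots,M_{h+1}$ such that, for each $j$, with probability at least $1-1/(2h)$,
$$\text{the first $M_j$ trials at lock $j$ produce fewer than $M_{j+1}$ passes.}\tag{4}$$
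Lemma B.1 applies to each lock, because the learner and the other locks together form a strategy of the permitted kind.

Each trial at lock $j+1$ requires its own pass at lock $j$. So with probability at least $1/2$, the first $M_1$ steps complete fewer than $M_{h+1}$ episodes. Taking $M_{h+1}=K$, some choice of keys gives
$$\mathbb ER_K\ge c_{\min}(M_1/2-bK).\tag{5}$$
Each later episode has nonnegative conditional expected regret. It therefore suffices to prove part 1 for $K=1$, and parts 2 and 3 for $K\le\kappa d^2$ with a small constant $\kappa=\kappa(b)$.

**Part 2.** Start every episode at lock 1, with the active sets left by the preceding episode. For $j=h,\dots,1$, put
$$L_j=\big\lceil(\bar d^{\,2}/M_{j+1})^{1/3}\big\rceil,\quad n_j=\lfloor\bar d/L_j\rfloor,\quad\eta_j=\frac{8L_j}{\beta n_j},\quad M_j=\lfloor\alpha^2n_j^2\rfloor.\tag{6}$$
Inductively, $M_{j+1}=\Omega(\bar d)$ and $M_{j+1}\le\bar d^{\,2}$. Hence $L_j=O(\bar d^{1/3})$, and $\eta_j\le\beta$ for large $d$. Since $n_j^2/L_j\le\bar d^{\,2}/L_j^3\le M_{j+1}$, Lemma B.1(1) gives (4). Moreover,
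$$M_j/\bar d^{\,2}=\Omega(L_j^{-2})=\Omega\big((M_{j+1}/\bar d^{\,2})^{2/3}\big).$$
Thus $M_1=\Omega(\Phi_h(K))$. Because $\Phi_h(K)/K\ge\kappa^{-1/3}$, the first term of (5) dominates when $\kappa$ is small.

**Part 1.** Replace lock $h$ by a lock with one key symbol in $[\bar d]$, which passes exactly when the guess is correct and fails otherwise. Both assumptions still hold. Statement (4) holds at this lock with $M_{h+1}=1$ and $M_h=\lfloor\bar d/(2h)\rfloor$. Using (6) for $j<h$ gives $M_1=\Omega(\Phi_{h-1}(d))$.

**Part 3.** Take all $\eta_j=0$. The active sets never change, so $h+1$ states and a fixed start suffice. Put
$$L_j=\big\lceil(\bar d^{\,2}/M_{j+1})^{1/4}\big\rceil,\qquad n_j=\lfloor\bar d/L_j\rfloor,\qquad M_j=\lfloor\alpha n_j^2/L_j\rfloor.$$
Now $n_j^2/L_j^2\le M_{j+1}$, so Lemma B.1(2) gives (4). Also $M_j/\bar d^{\,2}=\Omega\big((M_{j+1}/\bar d^{\,2})^{3/4}\big)$, and (5) finishes the proof as before. ∎

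### B.2 Proof of Lemma B.1

Without removals, a lock is a larger-alphabet version of the instance of Min et al. (2022), similar to the multitask instances of Cohen et al. (2017). We compare it with a model that has no correct symbol in one position, in the manner of Auer et al. (2002).

We may assume the strategy is deterministic. Let $N$ be the stated number of trials, and stop immediately after exhaustion if it occurs earlier. Fix $i$ and all key symbols except $z_i$. Write $\mathbb E_v$ for expectation when $z_i=v$, and $\mathbb E_0$ when position $i$ matches no symbol.

For $v\in[L]$, let $A_t$ indicate that trial $t$ takes place with $i$ active and $a_{t,i}=v$. Put $N_v=\sum_tA_t$, so that $\sum_vN_v\le N$. On histories without the outcome "remove $i$", let $\rho_t$ be the likelihood ratio of model $v$ to model $0$ after $t$ trials. No trial following that outcome has $A_t=1$. Hence, by Cauchy–Schwarz,
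$$\mathbb E_vN_v=\sum_t\mathbb E_0[\rho_{t-1}A_t]\le\sqrt{S_v\,\mathbb E_0N_v},\qquad S_v:=\sum_t\mathbb E_0[\rho_{t-1}^2A_t].\tag{7}$$

The ratio is unchanged when $A_t=0$. When $A_t=1$, model $v$ differs from model $0$ as follows. It adds $\delta_1=(1-3\beta)/|I|$ to the pass probability, gives probability $\delta_2=\eta/|I|$ to "remove $i$", and subtracts both amounts from the fail probability. In model $0$, the pass and fail probabilities are at least $\beta/L$ and $\beta$. The conditional second moment of $\rho_t/\rho_{t-1}$ under model $0$ is therefore at most
$$1-2\delta_2+\frac{L\delta_1^2}\beta+\frac{(\delta_1+\delta_2)^2}\beta\le1-\frac{2\eta}n+\frac{8L}{\beta n^2}.$$
Summing over trials,
$$\mathbb E_0\rho_N^2\le1+\Big(\frac{8L}{\beta n^2}-\frac{2\eta}n\Big)S_v.\tag{8}$$

**Statement 1.** The bracket in (8) equals $-\eta/n$, so $S_v\le n/\eta$. Averaging (7) over $v$ gives
$$\frac1L\sum_v\mathbb E_vN_v\le\sqrt{\frac{nN}{\eta L}}\le\frac{\alpha n^2}{8L}.$$
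Sum over $i$ and use $|I|\ge n/2$. The match fractions $m_t$ then satisfy $\mathbb E\sum_tm_t\le\alpha n^2/(4L)$.

In the stopped process, the expected number of passes is thus at most $\beta N/L+\alpha n^2/(4L)\le\alpha n^2/L$. The expected number of removal outcomes is $\eta\,\mathbb E\sum_tm_t\le2\alpha n/\beta$, and exhaustion requires more than $n/2$ of them. By Markov's inequality, the probability of exhaustion or of at least $n^2/L$ passes is at most $4\alpha/\beta+\alpha\le1/(2h)$.

**Statement 2.** Now $(\rho_t)$ is a martingale with mean one. Using $\rho^2\le2+2(\rho-1)^2$ and (8),
$$S_v\le2\mathbb E_0N_v+2N(\mathbb E_0\rho_N^2-1)\le2\mathbb E_0N_v+\frac{16NL}{\beta n^2}S_v .$$
The last coefficient is at most $1/2$, so $S_v\le4\mathbb E_0N_v$. By (7), $\mathbb E_vN_v\le2\mathbb E_0N_v$. The expected number of passes is at most $3N/L\le3\alpha n^2/L^2$, and Markov's inequality applies. ∎

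## Appendix C. Lemmas for the Upper Bounds

### C.1 Proof of Lemma 7.2

Write $\Sigma_t=\Sigma_{\nu_t}$, and note that $d^{-4}I\preceq\Sigma_t\preceq2dI$.

**The term $D_1$.** It is twice a KL divergence between Gaussians, so it is nonnegative. The sum $\mathrm{tr}(\Sigma_\nu^{-1}\Sigma_\mu)+\|\bar\mu-\bar\nu\|_{\Sigma_\nu^{-1}}^2$ is affine in $\mu$ and equals $d'$ at $\mu=\nu$. The map $\mu\mapsto\log\det\Sigma_\mu$ is concave. Thus $D_1$ is convex, and its expected sum telescopes to
$$\mathbb E[\log\det\Sigma_1-\log\det\Sigma_{T+1}]\le d\log(2d^5).$$

**The term $D_2$.** It is nonnegative and convex because $F$ is convex. Its expected sum is $\mathbb E[F(\hat\nu_{T+1})-F(\hat\nu_1)]$. For every $\mu$, both $\hat\mu-d^{-2}\mathbf 1$ and $2\cdot\mathbf 1-\hat\mu$ lie in $\mathcal K$. The function $F$ is nonincreasing along $\mathcal K$, and $F(av)=F(v)-d'\log a$. So this sum is at most $d\log(2d^2)$.

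**The term $D_3$.** Nonnegativity and convexity are inherited from KL. For $\Lambda\succeq0$, let $J(\mu,\Lambda)$ be the mutual information between $\theta\sim\mu$ and $\Lambda^{1/2}\theta+\xi$. An observation with precision $\Lambda'\succeq\Lambda$ can be formed from conditionally independent observations with precisions $\Lambda$ and $\Lambda'-\Lambda$. Subadditivity and the Gaussian capacity bound give
$$J(\mu,\Lambda')\le J(\mu,\Lambda)+\tfrac12\mathrm{tr}\big((\Lambda'-\Lambda)\Sigma_\mu\big).\tag{9}$$

Put $\Lambda_0=I/(2d)$. Define $\Lambda_t$ so that $\Sigma_t^{1/2}\Lambda_t\Sigma_t^{1/2}$ is obtained from $\Sigma_t^{1/2}\Lambda_{t-1}\Sigma_t^{1/2}$ by raising each eigenvalue below one to one. Then $\Lambda_t$ dominates both $\Lambda_{t-1}$ and $\Sigma_t^{-1}$, and is dominated by their sum. Since $1-a\le\log(1/a)$,
$$\mathrm{tr}\big((\Lambda_t-\Lambda_{t-1})\Sigma_t\big)\le\log\det\Lambda_t-\log\det\Lambda_{t-1}.\tag{10}$$

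Fix $\gamma$ and let $Z_t=N(0,(\gamma\Lambda_t)^{-1})$. Writing $J$ as a difference of entropies and using the martingale property gives
$$J(\nu_t,\gamma\Lambda_t)-\mathbb E[J(\nu_{t+1},\gamma\Lambda_t)\mid\mathcal F_t]=\mathbb E[\mathrm{KL}(\nu_{t+1}*Z_t\,\|\,\nu_t*Z_t)\mid\mathcal F_t].$$
By data processing, the divergence on the right dominates the one with noise covariance $\Sigma_t/\gamma$. Sum over $t$ and use (9), (10), $J(\nu_1,\gamma\Lambda_0)\le\gamma d/2$ and $\Lambda_T\preceq(1+Td^4)I$. The expected sum of these divergences is at most $C\gamma d\log(dT)$. Dividing by $\gamma$ and summing over the at most $C\iota$ scales proves the lemma. ∎

### C.2 A Width Bound

We will use the following consequence of Jensen's inequality: the expectation of a convex function of a centered Gaussian vector is monotone in its covariance.

**Lemma C.1.** Let $v$ be in the interior of $\mathcal K$, $H=\nabla^2F(v)$ and $\mathcal C=\{x\in\mathcal K^*:\langle x,v\rangle\le1\}$. Then $\mathbb E\sup_{x\in\mathcal C}|\langle x,H^{-1/2}\xi\rangle|\lesssim\iota^2$.

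*Proof.* The matrix $H$ is the covariance of the density proportional to $e^{-\langle x,v\rangle}$ on $\mathcal K^*$. On this cone, $e^{-\langle x,v\rangle}=\int_0^\infty e^{-a}1\{x\in a\mathcal C\}\,da$. So this is the density of $\zeta X$, where $X$ is uniform on $\mathcal C$ and $\zeta$ is an independent Gamma variable with shape $d'+1$. Therefore
$$H=(d'+1)(d'+2)\,\mathrm{Cov}(X)+(d'+1)(\mathbb EX)(\mathbb EX)^\top.$$
It follows that $\|\mathbb EX\|_{H^{-1}}\le1$ and $H^{-1}\preceq(d')^{-2}\mathrm{Cov}(X)^{-1}$. Write $x=\mathbb EX+(x-\mathbb EX)$ and apply Lemma D.2 to the body $\mathrm{Cov}(X)^{-1/2}(\mathcal C-\mathbb EX)$. ∎

### C.3 Proof of Lemma 7.3

Change coordinates so that $\Sigma_\nu=I$, transforming tests dually. The ridge $d^{-4}I$ becomes a matrix $S_0\preceq I$ with $x^\top S_0x\le d^{-3}$ for every test. In particular, $\|S_0x\|\le d^{-3/2}$. For a quiet test $x$, let $\mu$ and $\ell$ be as in (2). Suprema over $x$ are taken over $\mathcal Q$.

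**Step 1: quiet tests are short.** In both cases $G\le\epsilon$. The bounds on $D_1$ give
$$\|\Sigma_\mu-I\|_{\rm op}\le2\sqrt G,\qquad\|\bar\mu-\bar\nu\|\le\sqrt G,\qquad\ell\,\|\overline{\mu^x}-\bar\nu\|^2\le G.$$
We use the identities
$$\mathrm{Cov}(\mu)x=\ell(\overline{\mu^x}-\bar\mu),\qquad x=\mathrm{Cov}(\mu)x+S_0x+(I-\Sigma_\mu)x,\tag{11}$$
where $\mathrm{Cov}(\mu)x=0$ if $\ell=0$. The first gives $\|\mathrm{Cov}(\mu)x\|\le2\sqrt{G/L}$. Since $G/L\ge\epsilon/d$, the second then gives
$$\|x\|\lesssim\sqrt{G/L},\qquad\text{and so}\qquad\langle x,\bar\nu\rangle\le1/L+CG/\sqrt L.\tag{12}$$
In case (a), $\mathbb E\|\theta-\bar\nu\|\le\sqrt d$ yields $\mathbb E\sup_x\langle x,\theta\rangle\le1/L+C\sqrt\epsilon$, as required.

From now on assume case (b). Then $G\le\epsilon/L$, and (12) gives $\langle x,\hat\nu\rangle\le\langle x,\bar\nu\rangle+1/d\le3/L$.

**Step 2: splitting a test with the barrier.** Let $H=\nabla^2F(\hat\nu)$. The bounds on $D_2$, Lemma D.1 and (11) give
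$$\|\mathrm{Cov}(\mu)x\|_H\lesssim G+\sqrt{G/L}\lesssim\sqrt{G/L}.$$
For a power of two $\gamma\in[L^{-2},L^{-1}]$, put $\tau=\gamma L^2\iota^{-8}\le L$. Let $P_+$ be the spectral projection of $H$ onto the eigenvalues above $\tau$, and let $P_-=I-P_+$. By (11) and (12),
$$\|P_+x\|\lesssim\sqrt{G/(L\tau)}+d^{-3/2}+G/\sqrt L .$$
The first term dominates, because $G\le1/\tau$ and $G/(L\tau)\ge\epsilon/d$. Thus, for an absolute constant $C_1$,
$$\|P_+x\|\le r:=C_1\iota^{-2}(d\gamma L)^{-1/2}\le1.\tag{13}$$
For any orthogonal projection $Q$, the covariance of $P_-Q\xi$ is at most $P_-\preceq\tau H^{-1}$. Since $\langle x,\hat\nu\rangle\le3/L$, Lemma C.1 gives
$$\mathbb E\sup_x|\langle P_-x,Q\xi\rangle|\lesssim\sqrt\tau\,\iota^2/L=\sqrt\gamma\,\iota^{-2}.\tag{14}$$

**Step 3: correlation with a noisy parameter.** Let $Y_\gamma=\gamma\theta+W_\gamma$, where $W$ is an independent standard Brownian motion. Let $m_\gamma$ and $m^\mu_\gamma$ be the conditional means of $\theta$ given $Y_\gamma$ under the priors $\nu$ and $\mu$. Unmarked expectations use $\nu$. Since $Y_\gamma$ is sufficient for $(Y_a)_{a\le\gamma}$, the process $(m_\gamma)$ is a martingale.

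Fix $\gamma$ as in Step 2 and put $u=1/(\gamma L^2)$. Then $\ell\le u\le1$ and $u\gamma G=\epsilon/d$. We claim that every function $U$ of $(Y_a)_{a\le\gamma}$ with $|U|\le u$ satisfies
$$\mathbb E\big[U(\langle x,\theta\rangle-\ell)\big]\le\tfrac12\mathbb EU^2+C\epsilon/d.\tag{15}$$

By the term of $D_3$ at scale $2\gamma$ and Lemma D.3, some $\gamma'\in[\gamma,2\gamma]$ satisfies $\mathbb E_\mu\|m^\mu_{\gamma'}-m_{\gamma'}\|^2\le4G$. Put $\lambda=\langle x,m_{\gamma'}\rangle$ and $\lambda'=\langle x,m_{\gamma'}^\mu\rangle$. Let $w$ be the density of $Y_{\gamma'}$ under $\mu$ relative to its law under $\nu$. The corresponding density for $\mu^x$ is $w\lambda'/\ell$.

Squared Hellinger distance is at most KL, and KL at scale $\gamma'$ is at most KL at scale $2\gamma$. Together with (12), this gives
$$\mathbb E(\sqrt w-1)^2\le2\gamma G,\qquad\mathbb E(\sqrt{w\lambda'}-\sqrt\ell)^2\le2\gamma G,\qquad\mathbb E[w(\lambda-\lambda')^2]\lesssim\frac{G^2}L\le\frac\epsilon d.\tag{16}$$
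The middle bound is trivial if $\ell=0$.

Let $\psi(y)=\min\{y^2,u|y|\}$. It satisfies $\psi(2y)\le4\psi(y)$ and $\psi(y_1+y_2+y_3)\le9\sum_i\psi(y_i)$. Considering $a\le4u$ and $a>4u$ separately also shows that
$$\psi(a-\ell)\le9u(\sqrt a-\sqrt\ell)^2\qquad\text{for all }a\ge0.$$
On the event $\{1/2\le w\le2\}$, write
$$\lambda-\ell=\frac{w\lambda'-\ell}w+\frac{\ell(1-w)}w+(\lambda-\lambda').$$
This yields
$$\psi(\lambda-\ell)\lesssim u(\sqrt{w\lambda'}-\sqrt\ell)^2+u(\sqrt w-1)^2+w(\lambda-\lambda')^2.$$
The same bound holds off this event, where $\psi(\lambda-\ell)\le u\lesssim u(\sqrt w-1)^2$. By (16), $\mathbb E\psi(\lambda-\ell)\lesssim\epsilon/d$.

The left side of (15) equals $\mathbb E[U(\lambda-\ell)]$, and $Uy\le U^2/2+\psi(y)$ whenever $|U|\le u$. This proves (15).

**Step 4: summing over scales.** Decompose
$$\theta-\bar\nu=(m_{L^{-2}}-\bar\nu)+\sum_\gamma(m_\gamma-m_{\gamma/2})+(\theta-m_{1/L}),\tag{17}$$
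where $\gamma$ runs over the powers of two in $[2L^{-2},L^{-1}]$. We show that each term $\Delta$ of (17) satisfies $\mathbb E\sup_x|\langle x,\Delta\rangle|\lesssim\iota^{-2}$.

Two facts will be used. First, if $\Delta$ is centered with covariance $M$, then Cauchy–Schwarz gives
$$\mathbb E\sup\{|\langle y,\Delta\rangle|:y^\top My\le\delta\}\le\sqrt{\delta d}.\tag{18}$$
Second, $\theta-m_\gamma=(\mathbb E[W_\gamma|Y_\gamma]-W_\gamma)/\gamma$, and $m_\gamma-m_{\gamma/2}$ is a conditional expectation of $\theta-m_{\gamma/2}$. By Jensen's inequality, every convex $f$ satisfies
$$\mathbb Ef(\theta-m_\gamma)\le\mathbb Ef(2\xi/\sqrt\gamma),\qquad\mathbb Ef(m_\gamma-m_{\gamma/2})\le\mathbb Ef(\sqrt{8/\gamma}\,\xi).\tag{19}$$

*The first term.* Apply (15) with $\gamma=L^{-2}$, $u=1$ and $U=\langle x,\Delta\rangle$. Its left side equals $\mathbb EU^2$, so $\mathbb EU^2\lesssim\epsilon/d$. Now (18) gives the bound $C\sqrt\epsilon$.

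*The last term.* Take $\gamma=1/L$ and split $x=P_+x+P_-x$. By (13) and $\mathbb E\|\Delta\|^2\le d$, the first part contributes at most $r\sqrt d=C_1\iota^{-2}$. By (14) and (19), the second contributes at most $C\iota^{-2}$.

*A middle term.* Let $\Delta=m_\gamma-m_{\gamma/2}$, with covariance $M\preceq I$. For $\|y\|\le r$, (19) and a Chernoff bound give
$$\Pr(|\langle y,\Delta\rangle|>u)\le2\exp\Big(-\frac{\gamma u^2}{16r^2}\Big)=2\exp\Big(-\frac{d\,\iota^4}{16C_1^2L^3}\Big)\le d^{-4},$$
where we used $L^3\le d$.

By the martingale property, $\mathbb E[\langle y,\Delta\rangle(\langle x,\theta\rangle-\ell)]=y^\top Mx$. Replacing $\langle y,\Delta\rangle$ by $U=\langle y,\Delta\rangle1\{|\langle y,\Delta\rangle|\le u\}$ changes this expectation by at most $rd^{-2}\le\epsilon/d$. So (15) gives, for an absolute constant $C_2$,
$$y^\top Mx-\tfrac12y^\top My\le C_2\epsilon/d\qquad\text{whenever }\|y\|\le r.\tag{20}$$

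Let $Q$ be the spectral projection of $M$ onto the eigenvalues at most $4C_2\epsilon/(dr^2)$. It does not depend on $x$. Put $y=(I-Q)x$, so that $y^\top Mx=y^\top My$. If $\|y\|>r$, the left side of (20) at $ry/\|y\|$ is at least
$$\frac r{2\|y\|}\,y^\top My\ge\frac{2C_2\epsilon}d\cdot\frac{\|y\|}r>\frac{C_2\epsilon}d,$$
which contradicts (20). Hence $\|y\|\le r$, and (20) gives $y^\top My\le2C_2\epsilon/d$. Finally,
$$\langle x,\Delta\rangle=\langle y,\Delta\rangle+\langle P_+x,Q\Delta\rangle+\langle P_-x,Q\Delta\rangle .$$
The expected supremum of the first summand is at most $\sqrt{2C_2\epsilon}$ by (18). That of the second is at most $r\,\mathbb E\|Q\Delta\|\le2\sqrt{C_2\epsilon}$ by (13). That of the third is at most $C\iota^{-2}$ by (14) and (19).

There are at most $\iota+2$ terms in (17), and $\langle x,\bar\nu\rangle\le3/L\le3/\iota$. Adding the bounds proves the lemma. ∎

## Appendix D. Auxiliary Lemmas

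**Lemma D.1** (Bubeck and Eldan, 2015, Section 2.1 and Lemma 2; Nesterov, 2004, Theorem 4.1.7). Let $\mathcal K$ be a closed, pointed convex cone with nonempty interior. Then $F(v)=\log\int_{\mathcal K^*}e^{-\langle x,v\rangle}dx$ is self-concordant. Consequently, for interior points $v,v'$ and $r=\|v'-v\|_{\nabla^2F(v)}$,
$$F(v')-F(v)-\langle\nabla F(v),v'-v\rangle\ge r-\log(1+r)\ge\frac{r^2}{2(1+r)}.$$
In particular, if the left side is at most $y$, then $r\le2y+\sqrt{2y}$.

**Lemma D.2** (E. Milman, 2015, Theorem 1.2 and (1.3)). If the uniform distribution on a convex body $\mathcal C\subset\mathbb R^n$ has mean zero and identity covariance, then
$$\mathbb E\sup_{x\in\mathcal C}|\langle x,\xi\rangle|\le Cn\log^2(1+n).$$

This is the case $p=n$ of Milman's bound for $L_p$-centroid bodies. As recalled in his Section 1.1, the $L_n$-centroid body is within constant factors of $\mathrm{conv}(\mathcal C\cup-\mathcal C)$, so $\mathcal C$ need not be symmetric.

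**Lemma D.3** (Verdú, 2010). For finitely supported priors $\mu$ and $\nu$, in the notation of Step 3 of Appendix C.3,
$$\mathrm{KL}\big(\mu*N(0,I/\gamma)\,\big\|\,\nu*N(0,I/\gamma)\big)=\frac12\int_0^\gamma\mathbb E_\mu\|m_a^\mu-m_a\|^2\,da .$$

For these priors the identity also follows from Girsanov's theorem. In its own filtration, $Y$ has bounded drift $m^\mu$ under $\mu$ and $m$ under $\nu$, and the likelihood ratio of its path depends only on the endpoint.
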